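# Localizing Line Failures in Power Systems without Tree Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Guo, Zocca, Low and Wierman showed that the unified controller confines the steady-state impact of a non-critical line failure to the areas where it occurs, provided that power flows are linear and every tie-line is a bridge. We determine how far this topological requirement can be relaxed. For internally connected areas, it suffices that no cycle contain internal lines of two different areas, even under nonlinear flows with fixed voltage magnitudes and lossless tie-lines. In the DC model this condition is also necessary for a guarantee covering all operating points, line ratings and failure sets. Necessity holds for every fixed choice of positive susceptances, smooth convex costs and two-sided control ranges.

We then treat arbitrary meshed DC networks under convex costs with a deadband. If a failure leaves the network connected, and the line limits can be met with a positive margin before and after it, no area at distance $w(1+2\sqrt K)$ or more adjusts its injections. Here $K$ measures the failure and its mitigation cost against the margin, and $w$ is a distance at which distribution factors are at most $1/K$. The square root cannot be improved. When the area adjacency graph is a tree, with any number of parallel tie-lines, $w$ is logarithmic in $K$.

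## I. Introduction

A line outage can overload distant lines, and the control that relieves them can involve balancing areas far from the outage. Liang et al. [1] proposed to prevent this by running the *unified controller* (UC) [4] on a network in which every tie-line is a bridge. Their main result [1, Proposition 5] states that, if the UC optimization remains feasible, areas not touched by the failed lines keep their operating points; see also [2], [3].

This guarantee leaves only $k-1$ tie-lines in service among $k$ areas, and losing any of them splits the grid. Later work [5] therefore asked whether failures can be provably localized without a single point of failure. It analyzed interfaces with two buses on each side under fixed injections, and left larger interfaces open.

**Contributions of this paper:** *We characterize the DC networks on which UC, with smooth convex costs, localizes every non-critical failure. For the remaining networks, we show that a deadband and a security margin confine the control response to a non-islanding failure within an explicit radius.*

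In Section V we prove a localization theorem for any partition into connected areas. It contains [1, Proposition 5], and it allows nonlinear flows, lossy internal lines and nonconvex costs. Only the areas touched by the failure respond whenever no cycle contains internal lines of two areas. Such networks can have arbitrarily high edge connectivity. In Section VI we show that no tuning of the susceptances can replace this condition, if failures of several lines are allowed.

In Section VII we prove the radius bound. We also bound the distribution factors across an interface of any size, extending [5, Theorem III.3]. Section VIII gives examples, one of which shows that the square-root growth of the radius is optimal. Like [1, Proposition 5], our results concern the optimization problem that describes the equilibrium, and not the transient.

Without control, an outage that does not disconnect the network affects only its own block [6], [7], and generically every line of that block [6]. Vertex cuts have also been used to decompose topology control [8] and nonlinear flow equations [9]. Special susceptances, such as the rank-one isolators of [10], can shield part of a block. Our converse shows that such shielding does not give the closed-loop guarantee. For optimization on graphs, [11] and [12] prove that sensitivities decay with distance, whereas we prove that the response vanishes. Costs of $\ell_1$ type are known to produce exact zeros in optimal control [13], [14]. The idea of deriving compact support from an inequality for a tail energy comes from free boundary problems [15].

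## II. Failure Model and the Unified Controller

### A. DC Model

The pre-contingency network is a connected simple graph $\mathcal G=(\mathcal N,\mathcal E)$ with arbitrarily oriented lines and susceptances $B_e>0$. Its buses are partitioned into areas $\mathcal N_1,\dots,\mathcal N_k$, each inducing a connected subgraph. A line is *internal* if its endpoints lie in the same area, and is a *tie-line* otherwise. For $e=(i,j)$ we write $b_e=\mathbf 1_i-\mathbf 1_j$.

A failure is a nonempty set $\mathcal B\subseteq\mathcal E$. It leaves the network $\mathcal G'=(\mathcal N,\mathcal E\setminus\mathcal B)$, with incidence matrix $C$ and diagonal susceptance matrix $B$, and creates the disturbance $r=\sum_{e\in\mathcal B}f_e^{\rm pre}b_e$. Let $\theta,d,f$ denote the deviations of angles, controls and flows from their pre-contingency values. Following [1], an equilibrium of UC is an optimal solution of

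$$
\begin{aligned}
\min_{\theta,d,f}\quad & c(d):=\sum_{j\in\mathcal N} c_j(d_j)\\
\text{s.t.}\quad & r+d=Cf,\qquad f=BC^T\theta,\qquad ECf=0,\\
& \underline f\le f\le\overline f,\qquad \underline d\le d\le\overline d .
\end{aligned}\tag{1}
$$

The rows of $E$ are the indicator vectors of the areas. Thus the *area constraint* $ECf=0$ requires the deviations on the surviving tie-lines of each area to sum to zero. (The variant in [3] also restores the exchange carried by a failed tie-line. We use the convention of [1].)

A line with rating $\pi_e$ has $\overline f_e=\pi_e-f_e^{\rm pre}$ and $\underline f_e=-\pi_e-f_e^{\rm pre}$. Throughout, all ranges in (1) are bounded and contain zero. The costs $c_j:\mathbb R\to\mathbb R$ satisfy $c_j(0)=0$ and $c_j(x)>0$ for $x\ne0$.

**Definition 1.** A failure is ***non-critical*** if the optimization is feasible. An area is ***associated*** with the failure if it contains an endpoint of a failed line. An area ***responds*** if $d_j\neq0$ at one of its buses.

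### B. Nonlinear Model

Section V uses a more general model. For a surviving line $e=(i,j)$, the deviation of the power entering $e$ at its endpoint $v$ is

$$f_{e,v}=\varphi_{e,v}(\theta_i-\theta_j),$$

where $\varphi_{e,v}$ is any function vanishing at zero. Tie-lines are lossless, meaning $\varphi_{e,i}=-\varphi_{e,j}$.

Power balance reads $r_v+d_v=\sum_{e\ni v}f_{e,v}$, where $r$ is supported on the endpoints of the failed lines. The line limits are $\theta_i-\theta_j\in I_e$ for arbitrary sets $I_e\ni0$. The objective, control limits and area constraints are as before. This model includes (1), as well as AC active power flow with fixed voltage magnitudes and resistive internal lines.

## III. The Block Decomposition and Distribution Factors

### A. Blocks and Clusters

Two distinct lines belong to the same *block* if some simple cycle contains both. A bridge is a block by itself. We use two standard facts about a block $H$ of a connected graph [16].

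**B1:** Every simple path between two buses of $H$ lies in $H$. In particular, an area with two buses in $H$ has an internal line in $H$.

**B2:** After the lines of $H$ are deleted, each component contains exactly one bus of $H$. We denote by $\mathrm{pr}_H(v)$ the one in the component of $v$.

**Definition 2.** Two distinct areas are ***coupled*** if a simple cycle of $\mathcal G$ contains an internal line of each. A ***cluster*** is a connected component of the resulting graph on the areas. The network is ***cycle-separated*** if no two areas are coupled.

A tree-partitioned network is cycle-separated, since none of its cycles contains a tie-line. So is a tree of areas in which the tie-lines between any two neighbors share a bus. So is a network in which each area has one gateway bus and the gateways are joined by an arbitrary mesh.

### B. Distribution Factors

Consider any connected DC network with Laplacian $L$, and let $\phi^e=L^\dagger b_e$. We say that a line $e$ *reaches* a line $g$ if $b_g^T\phi^e\ne0$. This relation is symmetric. The following facts are classical (see, e.g., [6], [17]), and we include a proof for completeness.

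**Lemma 3.** *Let $e=(s,t)$ be a line.*

1. *The vector $\phi^e$ is maximal at $s$ and minimal at $t$. Moreover $0<B_eb_e^T\phi^e\le1$, and the last inequality is strict unless $e$ is a bridge.*
2. *The line $e$ reaches no line outside its block. It reaches every line of its block with which it shares a bus.*
3. *If a non-bridge line $h$ is deleted, the injection $b_e$ produces the angles*

$$\phi^e+\frac{B_h\,b_h^T\phi^e}{1-B_h\,b_h^T\phi^h}\,\phi^h .$$

*Proof.* If $\phi^e$ is maximal at $v\ne s$, then $(L\phi^e)_v\le0$ forces all neighbors of $v$ to have the same value. The maximum therefore propagates to $s$, and likewise the minimum to $t$. Next, $x=b_e^T\phi^e$ equals $\sum_gB_g(b_g^T\phi^e)^2$. Hence $x>0$ and $x\ge B_ex^2$, strictly if another path joins $s$ and $t$.

For part 2, solve the flow equations on the block $H$ of $e$ and give each bus $v$ the angle of $\mathrm{pr}_H(v)$. This solves them on the whole network with no flow outside $H$. If $(s,v)\ne e$ lies in $H$, some path joins $v$ to $t$ and avoids $s$. Were $\phi^e_v=\phi^e_s$, the maximum would propagate along this path to $t$, contradicting $x>0$. Lines at $t$ are treated in the same way.

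Part 3 follows on multiplying the stated vector by $L-B_hb_hb_h^T$. ∎

When $\mathcal G'$ is connected, we take $L=CBC^T$ and set $D=BC^TL^\dagger$. A unit transfer from $u$ to $v$ then changes the flow on $g$ by the *distribution factor*

$$D_{g,uv}=B_g(\phi^g_u-\phi^g_v),\qquad |D_{g,uv}|\le1,\tag{2}$$

where the bound comes from Lemma 3.1.

## IV. Main Results: Summary

### A. Planning Phase: Separating Cycles

The response to a failure never leaves the clusters of the associated areas (Theorem 5). To obtain the guarantee of [1], it is therefore enough to switch off tie-lines until the network is cycle-separated. With smooth convex costs and two-sided control ranges, nothing less is enough (Corollary 8).

### B. Operating Phase: Adding a Deadband

An operator who keeps all lines in service can instead price the first unit of redispatch positively. Under margin assumptions, a non-islanding failure then causes no redispatch beyond an explicit distance (Theorem 9). Remote flows may change in this case, but they stay within their limits without remote control action.

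## V. Localizing Failures to Clusters

We work in the nonlinear model, and the failure may disconnect the network. Blocks are those of the pre-contingency graph $\mathcal G$. The first step is to show that each area constraint splits into one constraint per block.

For a block $H$, let $\xi_H(l)$ be the sum of $f_{e,v}$ over the surviving tie-lines $e\in H$ with an endpoint $v\in\mathcal N_l$.

**Lemma 4.** *At every feasible point, $\xi_H(l)=0$ for all blocks $H$ and areas $\mathcal N_l$.*

*Proof.* Let $V=\{v:\mathrm{pr}_H(v)\in\mathcal N_l\}$. The endpoints of a line outside $H$ have the same projection. Hence the lines of $\mathcal G$ leaving $V$ are exactly the lines of $H$ with precisely one endpoint in $\mathcal N_l$. These are tie-lines and the areas are connected, so $V$ is a union of areas.

Add the constraints of these areas. Tie-lines with both ends in $V$ cancel because they are lossless, and what remains is $\xi_H(l)=0$. ∎

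Let $S$ be the set of buses in the clusters that contain an associated area. Call a block *remote* if it has no internal line of an area in $S$. By Definition 2, every internal line of an area outside $S$ lies in a remote block.

**Theorem 5.** *Consider a non-critical failure in the nonlinear model.*

1. *For every feasible $(\theta,d)$ there is a feasible $(\tilde\theta,\tilde d)$ with $\tilde d=d$ on $S$, with $\tilde d=0$ outside $S$, and with zero flow deviation on the surviving lines of all remote blocks.*
2. *Every optimal solution has $d^*_j=0$ for all $j\notin S$.*
3. *Suppose also that every surviving line $e=(i,j)$ is lossless and satisfies $x\varphi_{e,i}(x)>0$ for $x\in I_e\setminus\{0\}$, as in the DC model. Then every optimal solution has zero flow deviation on the surviving lines of all remote blocks.*

*Proof.* Assign to each line $(i,j)$ of $\mathcal G$, failed or not, the number $0$ if its block is remote and $\theta_i-\theta_j$ otherwise. Every cycle lies in one block, so the oriented sum of these numbers around any cycle is zero. They are therefore the angle differences of some vector $\tilde\theta$.

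This vector satisfies the line limits because $0\in I_e$. It satisfies the area constraints because the constraint of $\mathcal N_l$ reads $\sum_H\xi_H(l)=0$, and every term remains zero.

It remains to check power balance. For a bus $v\in\mathcal N_l$ of a block $H$, let $q_H(v)$ be the sum of the original deviations $f_{e,v}$ over the surviving lines of $H$ at $v$. If $H$ has no internal line of $\mathcal N_l$, then $v$ is the only bus of $\mathcal N_l$ in $H$ by B1. In that case Lemma 4 gives

$$q_H(v)=\xi_H(l)=0.\tag{3}$$

If $v\in S$, then (3) applies to every remote block at $v$. Setting the deviations in these blocks to zero does not alter the balance at $v$, which therefore holds with $\tilde d_v=d_v$.

If $v\notin S$, then (3) applies to every non-remote block at $v$. The remote blocks now contribute nothing and $r_v=0$, so the balance holds with $\tilde d_v=0$. The control limits hold because their ranges contain zero. This proves part 1.

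If an optimal $d^*$ were nonzero outside $S$, part 1 would give a strictly cheaper feasible point. This proves part 2.

For part 3, apply part 1 to an optimal solution, so that $\tilde d=d^*$. Subtracting the two balance equations shows that the optimal deviations on the remote blocks have zero net outflow at every bus. Multiplying by $\theta^*_v$ and summing over $v$ gives

$$\sum_{e=(i,j)}(\theta_i^*-\theta_j^*)\,\varphi_{e,i}(\theta_i^*-\theta_j^*)=0,$$

where $e$ ranges over the surviving lines of remote blocks. By the sign assumption, each of these angle differences is zero. ∎

In a cycle-separated network, $S$ is the union of the associated areas. Specializing further to the DC model on a tree partition recovers [1, Proposition 5]. It also recovers [1, Lemma 4], since a tie-line that is a bridge forms a remote block.

## VI. Forcing a Remote Response

We now return to the DC model and prove the converse. For particular susceptances a failure may have no effect on part of its block, so a genericity argument is not enough. We show that such cancellations can always be undone, one line at a time.

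Let a simple cycle $Z$ contain an internal line $e$ of $\mathcal N_a$ and an internal line of another area $\mathcal N_b$. Start at an endpoint $x_0$ of $e$ and walk along $Z$ away from $e$. Let $x_0,x_1,\dots,x_\rho$ be the buses visited, up to the first bus $x_\rho\in\mathcal N_b$.

**Lemma 6.** *For any positive susceptances, there are a failure $\mathcal B\ni e$ of at most $\rho$ lines, none incident to $\mathcal N_b$, a line $g$ incident to $\mathcal N_b$, and an internal line $e'$ of $\mathcal N_b$ such that:*

1. *$\mathcal G'$ is connected;*
2. *on $\mathcal G'$, both $(Db_e)_g$ and $(Db_{e'})_g$ are nonzero;*
3. *the lines of $(\mathcal B\setminus\{e\})\cup\{g\}$ contain no path between the endpoints of $e$.*

*Proof.* We maintain a connected network $\Gamma\supseteq Z$, initially $\mathcal G$. Call a line *live* if $e$ reaches it in $\Gamma$. By Lemma 3.2, the line $(x_0,x_1)$ is live, and all live lines lie in the block $H$ of $\Gamma$ that contains $Z$.

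Suppose that no live line is incident to $\mathcal N_b$. Let $i$ be the largest index for which $(x_{i-1},x_i)$ is live. Then $1\le i<\rho$, and $(x_i,x_{i+1})$ is not live. The bus $x_i$ is not an endpoint of $e$, so flow conservation gives a second live line $h$ at $x_i$. This line is not on $Z$ and is not incident to $\mathcal N_b$. It is not a bridge, because it lies in $H$.

Delete $h$ from $\Gamma$ and *charge* it to $x_i$. Before the deletion, $e$ reaches $h$, and $h$ reaches $(x_i,x_{i+1})$ by Lemma 3.2, while $e$ does not reach $(x_i,x_{i+1})$. Lemma 3.3 thus shows that $(x_i,x_{i+1})$ is live afterwards. The index $i$ strictly increases, so after at most $\rho-1$ deletions some live line $g$ has an endpoint $s\in\mathcal N_b$.

Let $\mathcal B$ consist of $e$ and the deleted lines. Then $\mathcal G'=\Gamma-e$ is connected, since $e$ lies on $Z$. By Lemma 3.3, deleting $e$ multiplies $\phi^e$ by a positive number. Hence $b_e$ produces a nonzero flow in $\mathcal G'$ on every live line other than $e$.

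The area $\mathcal N_b$ is intact and has at least two buses on $Z$. By B1, it has an internal line $e'\in H$ at $s$. There are two cases.

- If $e'$ is live, replace $g$ by $e'$. Part 2 follows because every line reaches itself.
- If $e'$ is not live, then $e'$ does not reach $e$, so deleting $e$ leaves $\phi^{e'}$ unchanged. Since $e'$ reaches $g$ in $\Gamma$ by Lemma 3.2, part 2 follows again.

Finally, charge $g$ to $s$. The lines in part 3 are now charged to distinct buses. Each is charged to one of its own endpoints, and never to an endpoint of $e$. A simple path of $q$ such lines between the endpoints of $e$ would have only $q-1$ interior buses to receive the charges, which is impossible. ∎

**Theorem 7.** *In the setting above, fix any positive susceptances, any convex costs that are differentiable at zero on $\mathcal N_b$, and any control limits with $\underline d_j<0<\overline d_j$ on $\mathcal N_b$. There exist a pre-contingency power flow, ratings that it satisfies strictly, and a non-critical failure of at most $\rho$ lines such that $\mathcal N_b$ is not associated but responds at every optimal solution of (1).*

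*Proof.* Take $\mathcal B,g,e'$ from Lemma 6, and put $\beta=(Db_e)_g$ and $\beta'=(Db_{e'})_g$. Let $Q$ be the set of buses connected to $x_0$ by the lines in part 3 of that lemma. Choose the pre-contingency angles $\epsilon\mathbf 1_Q$ with $\epsilon>0$. Those lines then carry no flow, while $e$ carries $F=\pm\epsilon B_e$. Thus $r=Fb_e$.

The control $\hat d=-F(\beta/\beta')b_{e'}$ satisfies the area constraints and cancels the deviation on $g$. It respects the control limits if $\epsilon$ is small. Give $g$ the rating $|F\beta|/2$, and give all other lines sufficiently large ratings. Then $\hat d$ is feasible and $d=0$ is not.

Suppose an optimal $d^*$ vanishes on $\mathcal N_b$. Since $d^*\ne0$, we have $c(d^*)>0$. For $0<t<1$, the control $(1-t)d^*+t\hat d$ is feasible, and its two terms have disjoint supports. Convexity, together with $c_j'(0)=0$ on $\mathcal N_b$, bounds its cost by

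$$(1-t)c(d^*)+c(t\hat d)=(1-t)c(d^*)+o(t).$$

This is less than $c(d^*)$ for small $t$, a contradiction. ∎

If no bus outside $\mathcal N_b$ is controllable, the same construction forces $\mathcal N_b$ to respond at every feasible point. No other controller could then localize the failure either.

**Corollary 8.** *In the DC model, fix positive susceptances, convex costs differentiable at zero, and control ranges with zero in their interior. The following are equivalent:*

1. *The network is cycle-separated.*
2. *For every pre-contingency flow, all ratings that it satisfies, and every non-critical failure, only associated areas respond at an optimal solution.*

*With two areas, the equivalence also holds if only single-line failures are considered.*

*Proof.* Combine Theorems 5 and 7. With two areas, take $e$ to be the last internal line of $\mathcal N_a$ on $Z$ before the walk enters $\mathcal N_b$. Then $\rho=1$. ∎

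This answers the question of [5] for the closed-loop guarantee. No line needs to be a single point of failure. Indeed, take two areas that are complete graphs on $q+1$ buses, and join one bus of the first to every bus of the second. The result is cycle-separated and $q$-edge-connected. A cut vertex, however, is unavoidable once two areas have more than one bus, because their internal lines must lie in different blocks.

## VII. Localizing Failures in General Meshes

The proof of Theorem 7 uses the fact that a small remote adjustment is almost free. We now remove this feature. In this section the model is DC, the topology is arbitrary, and $\mathcal G'$ is connected.

### A. The Radius of the Response

We make two assumptions, with constants $\gamma,\eta>0$.

**M1 (deadband):** Each $c_j$ is convex and $c_j(x)\ge\gamma|x|$. An example is $\gamma|x|+x^2$, for which a bus ignores price signals smaller than $\gamma$.

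**M2 (margin):** Every surviving line has $\underline f_e\le-\eta$ and $\overline f_e\ge\eta$. Moreover, some feasible point $(\hat\theta,\hat d,\hat f)$ satisfies $\underline f_e+\eta\le\hat f_e\le\overline f_e-\eta$ on all surviving lines.

The control $\hat d$ may involve every area, and the costs need not depend on where the failure occurs. Define the *severity*

$$K=\frac{\|r\|_1+c(\hat d)/\gamma}{\eta}.$$

The *area graph* is the simple graph in which two areas are adjacent if a tie-line of $\mathcal G$ joins them. The *level* of an area is its distance in this graph to the nearest associated area.

Let $\kappa(w)$ be the largest value of $|D_{g,uv}|$ when $u,v$ lie in one area and both endpoints of $g$ lie in areas at distance at least $w$ from it. Set $\kappa(w)=0$ if there is no such choice.

**Theorem 9.** *Assume M1 and M2, and let $w\ge1$ be an integer with $\kappa(w)K\le1$. At every optimal solution of (1), no area of level at least $w(1+2\sqrt K)$ responds.*

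*Proof.* Since $\mathcal G'$ is connected, (1) amounts to minimizing $c$ over

$$\Omega=\{d:\ \underline d\le d\le\overline d,\ E(r+d)=0\}$$

subject to $\underline f\le D(r+d)\le\overline f$. Fix an optimal $d^*$ and put $p=r+d^*$. By M2, Slater's condition holds. Hence there are multipliers $\mu^\pm\ge0$, satisfying complementary slackness, such that $d^*$ minimizes

$$\mathcal L(d)=c(d)+(\mu^+)^T\big(D(r+d)-\overline f\big)+(\mu^-)^T\big(\underline f-D(r+d)\big)$$

over $\Omega$. Let $\mu=\mu^+-\mu^-$. At most one of $\mu_e^\pm$ is positive, and M2 gives

$$\mu_e(Dp)_e\ge\eta|\mu_e|\quad\text{for every surviving line }e.\tag{4}$$

We also have $c(d^*)=\mathcal L(d^*)\le\mathcal L(\hat d)\le c(\hat d)-\eta\|\mu\|_1$. Together with M1, this yields

$$\|p\|_1/\eta+\|\mu\|_1/\gamma\le K.\tag{5}$$

First, we divide the network into shells. Give each line the smaller of the levels of its endpoints' areas. For $i\ge0$, shell $i$ consists of the areas and lines with levels $iw,\dots,(i+1)w-1$. Let $p^i$ and $\mu^i$ be the restrictions of $p$ and $\mu$ to shell $i$, and define

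$$m_i=\frac{\|p^i\|_1}{\eta},\qquad \nu_i=\frac{\|\mu^i\|_1}{\gamma},\qquad z_i=m_i+\nu_i,\qquad T_i=\sum_{j>i}z_j .$$

By (5), $T_{-1}\le K$.

The vector $p$ sums to zero on each area. Thus $p^j$ is a nonnegative combination of unit transfers within areas, with total weight $\|p^j\|_1/2$. If $|h-j|\ge2$, a line of shell $h$ and an area of shell $j$ differ in level by at least $w+1$, so both endpoints of the line are at distance at least $w$ from the area. Using (2) for the other pairs, we obtain

$$
|(\mu^h)^TDp^j|\le\frac{\gamma\eta}{2}\,\nu_hm_j\cdot
\begin{cases}1,&|h-j|\le1,\\ \kappa(w),&|h-j|\ge2.\end{cases}\tag{6}
$$

Next, we bound each tail $T_i$ with $i\ge0$. Write $p=p^{\le}+p^{>}$ and $\mu=\mu^{\le}+\mu^{>}$, splitting after shell $i$. The areas beyond shell $i$ are not associated, so setting their controls to zero keeps us in $\Omega$. Minimality of $\mathcal L(d^*)$ and M1 give

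$$\gamma\|p^{>}\|_1\le-\mu^TDp^{>}.$$

Summing (4) over the lines beyond shell $i$ gives

$$\eta\|\mu^{>}\|_1\le(\mu^{>})^TDp.$$

When these inequalities are added, the terms $(\mu^{>})^TDp^{>}$ cancel:

$$\gamma\eta\,T_i\le(\mu^{>})^TDp^{\le}-(\mu^{\le})^TDp^{>}.$$

Only pairs of shells $h\le i<j$ remain, and $(i,i+1)$ is the only adjacent pair among them. Since $\nu_jm_h+\nu_hm_j\le z_hz_j$, (5) and (6) imply

$$T_i\le\tfrac12z_iz_{i+1}+\tfrac12\kappa(w)KT_i .$$

By the choice of $w$,

$$T_i\le z_iz_{i+1}\qquad(i\ge0).\tag{7}$$

Finally, let $N$ be the largest index with $z_N>0$. If there is none, or if $N=0$, we are done. Otherwise put $\sigma_j=T_{N-1-j}$ for $0\le j\le N$. Taking $i=N-1$ in (7) gives $z_{N-1}\ge1$, so $\sigma_1\ge1$. For $1\le j\le N-1$ and $i=N-1-j$, (7) gives

$$\sigma_{j+1}-\sigma_{j-1}=z_i+z_{i+1}\ge2\sqrt{z_iz_{i+1}}\ge2\sqrt{\sigma_j}.$$

As $(j-1)^2/4+j=(j+1)^2/4$, induction shows that $\sigma_j\ge j^2/4$. Hence $N^2/4\le\sigma_N=T_{-1}\le K$. Every responding area therefore has level less than $(N+1)w\le w(1+2\sqrt K)$. ∎

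The theorem places no restriction on which lines are congested or which buses are controllable. Given $K$, the network enters the radius only through $w$, which we estimate next.

### B. Attenuation across an Interface

Let $U$ be a nonempty proper set of buses of $\mathcal G'$. Its *terminals* are its buses with a neighbor outside $U$, and $\partial U$ is the set of these outside neighbors. For a terminal $i$, put

$$W_i=\sum_{k\in\partial U}B_{ik},\qquad P_{ik}=B_{ik}/W_i,$$

with $B_{ik}=0$ for absent lines. Let $W=\sum_iW_i$. Let $X\in[0,\infty]$ be the largest effective reactance between two terminals in the subnetwork induced by $U$. Define

$$\delta(U)=\frac12\max_{i,j}\sum_{k\in\partial U}|P_{ik}-P_{jk}|,\qquad \tau(U)=\min\{\delta(U),\ \tanh(WX/4)\}.$$

The number $\delta(U)$ is Dobrushin's coefficient [18] of the matrix $P$.

**Proposition 10.** *Let $U_1,\dots,U_m$ satisfy $U_i\cup\partial U_i\subseteq U_{i+1}$ for $i<m$. If $u,v\in U_1$ and $g$ has no endpoint in $U_m$, then*

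$$|D_{g,uv}|\le\prod_{i=1}^m\tau(U_i).$$

*Proof.* Write $\operatorname{osc}$ for maximum minus minimum. We claim that if $L\phi$ vanishes on $U$, then

$$\operatorname{osc}_U\phi\le\tau(U)\operatorname{osc}_{\partial U}\phi.\tag{8}$$

The result follows from (2) by applying (8) repeatedly to $B_g\phi^g$, whose oscillation on $\mathcal N$ is at most one.

A maximum of $\phi$ over $U$ at a non-terminal propagates to its neighbors. The maximum is therefore attained at a terminal $s$, and likewise the minimum at a terminal $t$. Conservation at these two buses gives

$$\phi_s\le\sum_kP_{sk}\phi_k,\qquad \phi_t\ge\sum_kP_{tk}\phi_k .$$

Subtracting proves (8) with the factor $\delta(U)$.

For the other factor, we may assume $\phi_s>\phi_t$ and $X<\infty$. Rescale $\phi$ to have minimum $0$ and maximum $1$ on $\partial U$. Then $0\le\phi\le1$ on $U$.

For $0<\ell<1$, split $U$ into $U_+=\{\phi>\ell\}$ and $U_-=\{\phi\le\ell\}$. Let $J(\ell)$ be the total flow on the lines from $U_+$ to $U_-$, and let $W_\pm$ be the sum of $W_i$ over the terminals in $U_\pm$. Conservation on the two sets gives $J(\ell)\le W_+(1-\ell)$ and $J(\ell)\le W_-\ell$. Hence

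$$J(\ell)\le W\ell(1-\ell).$$

Fix $\phi_t<\alpha<\beta<\phi_s$. Let $\Psi$ be a continuous function that equals $\log(\ell/(1-\ell))$ on $[\alpha,\beta]$ and is constant on each side of this interval. Put $\psi_i=\Psi(\phi_i)$ and $\Lambda=\psi_s-\psi_t$. The Cauchy–Schwarz inequality, applied line by line, gives

$$\sum_{(i,j)\text{ in }U}B_{ij}(\psi_i-\psi_j)^2\le\int_\alpha^\beta\Psi'(\ell)^2J(\ell)\,d\ell\le W\Lambda .$$

By Dirichlet's principle [17], the left side is at least $\Lambda^2/X$. Thus $\Lambda\le WX$.

On $[\alpha,\beta]$ we have $\ell=\frac12\big(1+\tanh(\Psi(\ell)/2)\big)$. Since $\tanh x-\tanh y\le2\tanh\frac{x-y}2$ for $x\ge y$, it follows that

$$\beta-\alpha\le\tanh(\Lambda/4)\le\tanh(WX/4).$$

Letting $\alpha\downarrow\phi_t$ and $\beta\uparrow\phi_s$ proves (8). ∎

If $(u,v)$ is the only failed line, $D_{g,uv}$ is its line outage distribution factor. For $m=1$ and a $2\times2$ interface, $\delta(U)$ is exactly the bound of [5, Theorem III.3]. For a rank-one interface it is zero, as in [10]. The second factor is below one for every interface whose terminals are connected within $U$, including disjoint tie-lines, for which $\delta(U)=1$.

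For adjacent areas $\mathcal N_a,\mathcal N_b$ of $\mathcal G$, let $W_{ab}$ be the total susceptance of the tie-lines between them. Let $X_{ab}$ be the largest effective reactance within $\mathcal N_a$ between endpoints of these lines. Fix $\tau\in(0,1)$ with $\tanh(W_{ab}X_{ab}/4)\le\tau$ for all ordered adjacent pairs. Such a $\tau$ exists because the areas are connected.

**Corollary 11.** *Suppose the area graph is a tree, with any number of tie-lines between adjacent areas. If a failure leaves the network connected, has $n_{\rm a}$ associated areas, and satisfies M1 and M2, then Theorem 9 applies with*

$$w=n_{\rm a}+\left\lceil\frac{\log\max\{K,1\}}{\log(1/\tau)}\right\rceil .$$

*Proof.* Take $u,v,g$ as in the definition of $\kappa(w)$. Let $A_0,\dots,A_w$ be the first areas on the tree path from the area of $u,v$ toward $g$. Let $U_i$ consist of the buses on the $A_0$ side of the tree edge $A_{i-1}A_i$. These sets satisfy the hypotheses of Proposition 10.

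If $A_{i-1}$ is not associated, all its lines survive. Adding the rest of $U_i$ cannot increase effective reactances, by Rayleigh monotonicity [17], so $\tau(U_i)\le\tau$. Every other factor is at most one. Thus $\kappa(w)\le\tau^{w-n_{\rm a}}$, and $\kappa(w)K\le1$. ∎

For fixed $\tau$ and $n_{\rm a}$, the radius is $O(\sqrt K\log K)$ as $K$ grows, independently of the number of areas. The network need not have any bridge or cut vertex.

## VIII. Case Studies

### A. The Square Root Is Necessary

**Proposition 12.** *For every integer $q\ge1$, there is a network with a non-islanding single-line failure such that M1 and M2 hold, $\kappa(2)=0$, $K\le16(q+1)^2$, and an area of level $q$ responds at every feasible point.*

*Proof.* Let $F=2q+1$ and use unit susceptances. For $0\le i\le F$, let area $i$ be the path $u_i,o_i,v_i$. For $i\ge1$, add the tie-lines $(v_{i-1},u_i)$ and $g_i=(o_{i-1},o_i)$. Area $0$ has one more line, $(u_0,v_0)$, which fails.

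The pre-contingency angle is $F$ at $u_0$ and zero elsewhere. Each $g_i$ has rating $1/2$, and all other ratings are large. Only $u_i,v_i$ with $i\ge1$ are controllable, with range $[-F,F]$. All costs are $|x|$.

The area constraints force the injection deviations at $u_i$ and $v_i$ to be $y_i$ and $-y_i$ for some $y_i$, with $y_0=F$. The nontrivial blocks of $\mathcal G'$ are the four-cycles $o_{i-1},v_{i-1},u_i,o_i$. A transfer within area $i$ affects only its own lines and the cycles through $o_i$, so $\kappa(2)=0$.

A quarter of any transfer across one side of a four-cycle takes the long route. Therefore

$$f_{g_i}=(y_{i-1}+y_i)/4.$$

Feasibility requires $|y_i|\ge|y_{i-1}|-2$, and so $|y_q|\ge1$.

The choice $\hat y_i=(-1)^i(F-i)$ gives $|\hat f_{g_i}|=1/4$ at cost $F(F-1)$. Thus M1 and M2 hold with $\gamma=1$ and $\eta=1/4$. Since $\|r\|_1=2F$, we get $K=4F(F+1)\le16(q+1)^2$. ∎

In this family the response reaches level at least $\sqrt K/4-1$, while Theorem 9 keeps it below $4\sqrt K+2$. Only consecutive areas are coupled, so the example also shows why Theorem 5 needs whole clusters.

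### B. A Rank-One Isolator under Control

Take the complete graph on four buses with unit susceptances and areas $\{1,2\}$ and $\{3,4\}$. Its interface has rank one, so without control the failure of $(1,2)$ does not affect $(3,4)$.

Let the failed line carry $F$, and write $d=(x,-x,y,-y)$. The deviation on the tie-line $(1,3)$ is $(F+x)/2-y/4$. Suppose its upper limit is $F/2-\epsilon$, with $0<\epsilon<F/2$, and no other limit binds. With costs $d_j^2$, the optimum is $x=-8\epsilon/5$ and $y=4\epsilon/5$. The shielded area thus performs one third of the redispatch.

### C. The IEEE 39-Bus Network

The two areas used in [3] are joined by the lines $(1,2)$, $(2,3)$ and $(26,27)$, and two of them are switched off there. The first two share bus $2$. Opening $(26,27)$ alone therefore makes the network cycle-separated, and leaves two tie-lines in service.

## IX. Conclusion

Cycle separation is the exact topological condition behind the localization guarantee of [1] in the DC model with smooth convex costs and two-sided controls. It remains sufficient for nonlinear flows with lossless tie-lines. On other DC networks, a deadband and a security margin confine the response to a non-islanding failure within $w(1+2\sqrt K)$ areas, and the exponent of $K$ is optimal for fixed $w$. We have not analyzed transients, or the convergence of particular UC dynamics under nonlinear flows or nonsmooth costs.
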